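# A converse to the Potts mapping: what one attention layer of fixed width can learn by masked language modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single layer of factored attention can reproduce the conditionals of a Potts model. A full transformer layer is much more flexible, and it has remained unclear which further distributions it can learn by masked language modeling. Here we give a structure theorem for layers of fixed width and vocabulary, with a Lipschitz read-out and normalized weights and logits. If such a layer nearly attains the optimal loss on any distribution, its logits are nearly affine in the tokens once we condition on boundedly many tokens per site and on a latent variable carrying little information per site. If, in addition, no single token is informative given the others, the data are a low-information mixture of distributions with approximately Potts conditionals. When a fixed positive fraction of tokens is masked, the layer can be nearly optimal only if boundedly many local tokens and a small fraction of global tokens suffice for prediction. It then fails on the Sherrington–Kirkpatrick model at every finite positive temperature. The structure theorems are uniform in the sequence length, with constants that are not explicit.

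---

***Introduction.*** In masked language modeling (MLM), a transformer [1,2] predicts a hidden token from the rest of a sequence. Rende, Gerace, Laio and Goldt [3] showed that one layer of *factored* attention [4] has exactly the conditionals of a generalized Potts model. They asked which conditional distributions self-attention can learn, and they expected higher-order interactions to need more layers. They later showed that depth controls the order of the interactions in factored networks with quadratic activations [5].

That argument counts the degree of a polynomial, so it does not apply to a standard layer. Because of its softmax and its feed-forward block, a standard layer already has logits containing products of arbitrarily many tokens. Can it use them to learn dense many-body interactions?

The obstacle we find is that the predictions at different sites must come from one joint distribution. This constraint underlies Besag's auto-models and their extensions [6,7], which assume exact compatibility, pairwise dependence and conditionals in an exponential family. Saremi [8] studied the related constraint on networks that are exact gradients. Trained masked models violate exact compatibility [9], so a theory of what they learn has to start from a small test loss. Known lower bounds for one-layer transformers treat particular tasks, such as triple matching or parity [10,11], while deep transformers are known to learn rich latent-variable models [12].

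Here we prove a converse to the mapping of Ref. [3], for normalized layers of fixed width and arbitrary data. We first show that a small loss forces the read-out to be affine along features that fluctuate through many weak inputs. We then deduce that the data have Potts conditionals, up to two explicit kinds of conditioning. We finally show that masking a positive fraction of the tokens removes even the dense two-body interactions from the reach of such a layer. Complete proofs are in the supplemental material.

***Sequences of spins.*** A sequence $s=(s_1,\dots,s_L)$ has $C$ possible colors per site, encoded as $\mathcal C=\{0,e_1,\dots,e_{C-1}\}\subset\mathbb R^{C-1}$. It is drawn from an arbitrary distribution $P$. We write $\langle\cdot\rangle$ for the average over $s\sim P$, over a uniformly random site $i$, and over any auxiliary randomness. "In probability" and "tight" refer to this average. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$.

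Logits $h\in\mathbb R^{C-1}$ give the color $a\in\mathcal C$ a probability proportional to $e^{a\cdot h}$. A Potts model is a distribution proportional to $\exp(\sum_i b_i\cdot s_i+\frac12\sum_{i\ne j}s_i\cdot J_{ij}s_j)$ with $J_{ij}=J_{ji}^\top$. Its conditionals have logits $b_i+\sum_{j\neq i}J_{ij}s_j$. These are the output of factored attention with a bias, signed weights and at most $(C-1)^2$ heads.

***Masked language modeling with one layer.*** The query at a masked site does not depend on the input. The numerator and denominator of each softmax head are therefore affine in the other spins, and the logits of a one-layer transformer have the form

$$
h_i=g_i(Y_i),\qquad Y_i=\sum_{j\ne i}W_{ij}s_j\in\mathbb R^d. \tag{1}
$$

We call $d$ the width. The read-out $g_i$ includes the softmax ratios, layer normalization and the feed-forward block, and it may depend on the site. We regard $W$ as a block matrix with block rows $W_i$ and with $W_{ii}=0$. The layer is *$K$-bounded* on $P$ if

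$$
\text{each } g_i \text{ is 1-Lipschitz},\qquad |W|^2\le KL,\qquad \langle|h_i|\rangle\le K. \tag{2}
$$

The second condition says that the features have variance $O(1)$, on average, on a uniformly random sequence. It allows sparse weights of order one and dense weights of order $L^{-1/2}$, the scaling of the replica analysis in Ref. [3]. Section A translates it into conditions on softmax heads. Some normalization is necessary, since one feature with unbounded weights can encode the whole sequence.

Let $Q_i(\cdot\,|\,y)$ be the distribution with logits $g_i(y)$. The test loss exceeds its optimal value by

$$
\Delta=\big\langle \mathrm{KL}\big(P(s_i=\cdot\,|\,s_{\setminus i})\,\big\|\,Q_i(\cdot\,|\,Y_i)\big)\big\rangle .
$$

Our results concern any weights with small $\Delta$, however they were trained. Throughout, $C$, $d$ and $K$ are fixed.

***A small loss forces an affine read-out.*** Consider a sequence of distributions and layers. A *probe* is a sequence of block matrices $V$, shaped like $W$, with

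$$
V_{ii}=0,\qquad \|V\|=O(1),\qquad \max_{ij}|V_{ij}|\to0.
$$

Let $\Gamma_k$ be the covariance of a spin drawn from $Q_k(\cdot\,|\,Y_k)$, and set $A_i=\sum_kW_{ik}\Gamma_kV_{ik}^\top$.

**Proposition 1.** *Suppose that the layers are $K$-bounded and $\Delta\to0$. For every probe there are tight random matrices $\Theta_i$ such that, for every fixed $\ell$,*

$$
\sup_{|\lambda|\le\ell}\big|g_i(Y_i+A_i\lambda)-g_i(Y_i)-\Theta_i\lambda\big|\to0\quad\text{in probability}. \tag{3}
$$

The mechanism is as follows. A weak field $V_{ik}^\top\lambda$ on the spins $k\neq i$ displaces $Y_i$ along $A_i\lambda$. By reciprocity, the response of site $i$ must equal the reaction $\Theta_i$ of those spins to a change of $s_i$. This is an Onsager term [13]. It is a sum of many small contributions, each depending on only $d$ features, so it hardly changes during the displacement. The slope of $g_i$ is therefore constant. The proof uses Stein's method, which Chatterjee applied to the local fields of the high-temperature Sherrington–Kirkpatrick (SK) model [14]. Here we need no disorder average and no assumption on temperature.

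For example, suppose that $W$ is itself a probe and $W_iW_i^\top\succeq I/K$, as for dense random weights. Then $\Delta\to0$ forces $g_i$ to be asymptotically affine on every fixed ball, for all but $o(L)$ sites. With such weights, a fixed non-affine read-out cannot approach the optimal loss on *any* sequence of distributions.

***One layer learns Potts conditionals, up to conditioning.*** For general weights there are two other uses of a nonlinear read-out. A layer can read a few tokens individually, and so learn independent triples with a three-body coupling. It can also estimate a collective variable, such as the random bias of an exchangeable sequence. To describe the second use, call a random variable $Z$, coupled to $s$, *$\delta$-weak* if

$$
I(s;Z)\le\delta L,\qquad \sum_i I(s_i;Z\,|\,s_{\setminus i})\le\delta L .
$$

Our first main result is that there is no third use.

**Theorem 1.** *For every $\delta>0$ there are $\varepsilon>0$ and $k<\infty$, depending only on $C,d,K,\delta$, with the following property. If a $K$-bounded layer has $\Delta\le\varepsilon$ on $P$, there are a $\delta$-weak variable $Z$ and sets $N_i\not\ni i$ of at most $k$ sites such that*

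$$
\Big\langle\Big|h_i-b_i-\sum_{j\ne i}J_{ij}s_j\Big|\Big\rangle\le\delta. \tag{4}
$$

*Here $b_i$ and $J_{ij}$ are functions of $(Z,s_{N_i})$ alone, and $|J|^2\le dKL$.*

The sets $N_i$ disappear when every single token matters little. We measure this by a quantity that depends only on the data,

$$
\iota(P)=\frac1L\sum_i\max_{j\ne i}I(s_i;s_j\,|\,s_{\setminus\{i,j\}}).
$$

**Theorem 2.** *For every $\delta>0$ there is $\varepsilon>0$, depending only on $C,d,K,\delta$, such that if a $K$-bounded layer has $\Delta\le\varepsilon$ and $\iota(P)\le\varepsilon$, then the conclusion of Theorem 1 holds with $N_i=\emptyset$ and $J_{ij}=J_{ji}^\top$.*

The cross-entropy is 2-Lipschitz in the logits. Hence the Potts model with parameters $b(z),J(z)$ has excess loss at most $\varepsilon+3\delta$ on the component $P(\cdot\,|\,Z=z)$, on average over $z$. Conversely, every Potts model obeying (2) is represented exactly, with $W=J$ and $g_i(y)=b_i+y$. On such data, and up to weak mixtures, a full layer thus learns the same distributions as factored attention.

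***A second layer goes beyond Potts models.*** Let $L=2m$, and let $\xi$ be an $m\times m$ Hadamard matrix with entries $\pm m^{-1/2}$. Draw $x\in\{\pm1\}^m$ uniformly and put $y=\xi x$. Then draw independent spins $t_\mu\in\{\pm1\}$ with means $\beta\cos y_\mu$, and let $s=(x,t)$.

**Theorem 3.** *For all sufficiently small fixed $\beta>0$, the following hold.*

1. *One layer represents the next-token conditionals of $s$ exactly.*
2. *Two stacked layers of the form (1), with skip connections, represent its masked conditionals exactly.*
3. *For every $d$ and $K$, the excess MLM loss of $K$-bounded single layers stays bounded away from zero as $L\to\infty$.*

*The networks in 1 and 2 have bounded width, bounded Lipschitz constants and $|W|^2=O(L)$.*

The restriction in Theorem 2 is therefore specific to masked prediction and to depth one.

***Masking a positive fraction of the tokens.*** BERT and masked diffusion models hide many tokens at once. Let $\tilde s$ be obtained by replacing each token with a mask, independently with probability $\rho\in(0,1)$. The layer (1) now reads $\tilde s_{\setminus i}$, with the mask encoded as $0$ and the colors as one-hot vectors. Let $\Delta_\rho$ be its excess loss relative to $P(s_i\,|\,\tilde s_{\setminus i})$.

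**Theorem 4.** *For every $\rho\in(0,1)$ and $\delta>0$ there are $\varepsilon>0$ and $k<\infty$, depending only on $C,d,K,\rho,\delta$, with the following property. If a $K$-bounded layer has $\Delta_\rho\le\varepsilon$, there are a set $\mathcal G$ of at most $\delta L$ sites and sets $N_i$ of at most $k$ sites such that*

$$
\frac1L\sum_iI\big(s_i;\tilde s_{\setminus i}\,\big|\,\tilde s_{(N_i\cup\mathcal G)\setminus i}\big)\le\delta. \tag{5}
$$

Condition (5) involves only the data. It says that a few local tokens and a small shared set of global tokens are almost as informative as the whole context, a pattern familiar from sparse attention [15]. It excludes dense pairwise models.

**Corollary.** *Let $P\propto\exp(\frac12s\cdot Js)$ on $\{\pm1\}^L$, where $J$ is symmetric with zero diagonal, $\|J\|=O(1)$, $\max|J_{ij}|\to0$ and $\liminf|J|^2/L>0$. For every $\rho\in(0,1)$, $d$ and $K$, the excess loss $\Delta_\rho$ of $K$-bounded layers stays bounded away from zero.*

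The SK model satisfies these hypotheses almost surely at every finite positive temperature. One layer represents it exactly when a single token is masked, yet no $K$-bounded layer of fixed width approaches the optimal loss at a positive masking rate.

***Concluding perspectives.*** We have shown that the Potts form found in Ref. [3] is forced on every normalized layer of fixed width that nearly solves its MLM task, up to conditioning on a few tokens per site and on a weak latent variable. Our comparison is between conditionals, which is what MLM measures. We do not claim that the joint distributions are close. The proofs give no explicit $\varepsilon$ or $k$, and they do not cover widths or vocabularies that grow with $L$. It would be interesting to find the corresponding classification for two layers, for which restricted Boltzmann machines are a natural starting point.

---

# Supplemental material

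We work along sequences of distributions and layers, with the index $n$ suppressed, and pass to subsequences freely. We use the standard inequalities

$$
\|XY\|_*\le|X||Y|,\quad \|XY\|_*\le\|X\|_*\|Y\|,\quad \|X\|_*\le\sqrt{\operatorname{rank}X}\,|X|,\quad \sum_i|X_{ii}|\le\|X\|_* .
$$

Deleting the diagonal blocks of a matrix at most doubles its operator and nuclear norms. We write $\Gamma$ for the block-diagonal matrix with blocks $\Gamma_k$, so $\|\Gamma\|\le1$.

## A. Softmax attention

At a masked site $i$, a softmax head outputs

$$
\frac{\sum_j\alpha_{ij}e^{a_{ij}(s_j)}v_j(s_j)}{\sum_j\alpha_{ij}e^{a_{ij}(s_j)}} .
$$

Here $(\alpha_{ij})_j$ is an arbitrary probability vector that collects the positional part of the scores, and the term $j=i$ is constant. Suppose that $|a_{ij}|\le\bar a$ and $|v_j|\le\bar v$.

Let $\mathsf N$ be the numerator and let $\mathsf D$ be $\bar v$ times the denominator. Both are affine in $s_{\setminus i}$, with weights of total squared norm $O(e^{2\bar a}\bar v^2\sum_{ij}\alpha_{ij}^2)$. They lie in the convex set $\{|\mathsf N|\le\mathsf D,\ \mathsf D\ge\bar ve^{-\bar a}\}$, on which the output $\bar v\mathsf N/\mathsf D$ is $2e^{\bar a}$-Lipschitz. Composing with the projection onto this set makes it globally Lipschitz.

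A fixed number of heads of fixed dimension, followed by any $O(1)$-Lipschitz map, therefore has the form (1). After rescaling $W$, it satisfies the first two conditions in (2) if $\bar a=O(1)$ and $\bar v^2\sum_{ij}\alpha_{ij}^2=O(L)$. This includes bounded values with any attention pattern, and values of order $\sqrt L$ with $\alpha_{ij}=O(1/L)$.

## B. Proof of Proposition 1

Let $\kappa\to0$ be a positive upper bound for $\max|V_{ij}|$, and put $\tau=\log(1/\kappa)$. Constants in this section may depend on the bound for $\|V\|$.

Let $q_k$ be the mean of $Q_k(\cdot\,|\,Y_k)$. Let $p_k$ and $\Gamma^p_k$ be the mean and covariance of $s_k$ given $s_{\setminus k}$. Then $|\Gamma^p_k-\Gamma_k|=O(|p_k-q_k|)$, and Pinsker's inequality gives

$$
\langle|p_i-q_i|^2\rangle\to0. \tag{S1}
$$

*Regularization.* Convolve each $g_i$ with a smooth even kernel of radius $1/\tau$. Set to zero the block rows with $|W_i|>\tau$, of which there are at most $KL/\tau^2$. At all other sites the read-out changes by at most $1/\tau$. Thus (S1) and the tightness of $h_i$ are preserved.

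The block columns of $V$ have bounded norm, so for any numbers $c_k$ and any block matrix $M$,

$$
\sum_{ik}|M_{ik}||c_k||V_{ik}|=O(|M||c|). \tag{S2}
$$

Hence $A_i$ changes by $o(1)$ in probability, and it suffices to prove (3) for the regularized layer.

*Cavity variables.* Let $s^{k\to a}$ be $s$ with its $k$th spin set to $a$. For a function $\phi$ of $s$, let $\nabla_k\phi$ be the matrix with columns $\phi(s^{k\to e_a})-\phi(s^{k\to0})$. Then $\phi(s)=\phi(s^{k\to0})+(\nabla_k\phi)s_k$. For a family $(\phi_i)$, write $\nabla\phi=(\nabla_k\phi_i)_{ik}$. Thus $\nabla Y=W$ and $|\nabla q|\le|W|$. Define

$$
u_i=\sum_jV_{ij}(s_j-q_j),\quad \Theta_i=-(\nabla_iu_i)^\top,\quad U_i=u_i+\Theta_i^\top s_i,\quad B_i=\sum_k(\nabla_ku_i)\Gamma_kV_{ik}^\top .
$$

The variables $Y_i$, $\Theta_i$ and $U_i$ do not depend on $s_i$. We have $|u|=O(\sqrt L)$, and $\nabla u=V(I-\nabla q)$ gives $|\nabla u|=O(\sqrt L)$. By Cauchy–Schwarz, $(U_i,A_i,B_i,\Theta_i)$ is tight.

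*The response coefficients vary slowly.* The next lemma is where the bounded number of features enters.

**Lemma S1.** *Uniformly in $s$ and $j$, each component of $q_j$ has a Hessian $\nabla^2q_j=(\nabla_k\nabla_lq_j)_{kl}$ of nuclear norm at most $\tau^{O(1)}$.*

*Proof.* The component is $f(Y_j)$, where $f$ is bounded and has derivatives of each fixed order bounded by $\tau^{O(1)}$. Changing two spins moves $Y_j$ by at most $4\tau$. Apply a smooth cutoff and Fourier inversion in $\mathbb R^d$ to write

$$
f(Y_j+x)=\int e^{\mathrm i\omega\cdot x}\nu(\omega)\,d\omega\quad(|x|\le4\tau),\qquad \int|\omega|^2|\nu(\omega)|\,d\omega\le\tau^{O(1)} .
$$

Off the diagonal blocks, the Hessian equals $\int z z^\top\nu\,d\omega$, where

$$
z_{ka}=e^{\mathrm i\omega\cdot W_{jk}(e_a-s_k)}-e^{-\mathrm i\omega\cdot W_{jk}s_k}.
$$

Its diagonal blocks vanish. The claim follows from $\|zz^\top\|_*=|z|^2\le|\omega|^2\tau^2$. ∎

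**Lemma S2.** *For $F=A,B,\Theta$, uniformly in $s$,*

$$
\|\nabla F\|_*\le\kappa\tau^{O(1)}L,\qquad |\nabla F|^2\le\tau^{O(1)}L.
$$

*Proof.* Since $C$ and $d$ are fixed, we may treat one component of each block at a time, and we write blocks as scalars. From $\nabla_k\nabla_lu_i=-\sum_jV_{ij}\nabla_k\nabla_lq_j$ and Lemma S1,

$$
\sum_{ikl}|\nabla_k\nabla_lu_i|^2\le\tau^{O(1)}L. \tag{S3}
$$

Let $D_j=\operatorname{diag}(V_{1j},\dots,V_{Lj})$, so $\|D_j\|\le\kappa$. Then $\nabla\Theta=\sum_jD_j\nabla^2q_j$. Lemma S1 and (S3) give both bounds for $\Theta$.

Both $A$ and $B$ have the form $F_i=\sum_k(\nabla_k\phi_i)\Gamma_kV_{ik}$, with $\phi=Y$ or $\phi=u$. Note that $|\nabla_l\Gamma_k|=O(\min\{1,|W_{kl}|\})$. The product rule

$$
\nabla_l(ab)=a\nabla_lb+b\nabla_la+O(|\nabla_la||\nabla_lb|)
$$

splits $\nabla F$ into three matrices, of which the last two vanish for $\phi=Y$.

- The first is the product of $(V_{ik}\nabla_k\phi_i)_{ik}$ and $(\nabla_l\Gamma_k)_{kl}$. Its nuclear norm is $O(\kappa|\nabla\phi||W|)=O(\kappa L)$.
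- The second is $-\sum_jD_jV\Gamma\,\nabla^2q_j$. Its nuclear norm is at most $\kappa\tau^{O(1)}L$ by Lemma S1.
- The third has entries $O(\kappa\sum_k|W_{kl}||\nabla_k\nabla_lu_i|)$. Its nuclear norm is at most the sum of its column norms. By Cauchy–Schwarz and (S3), this is at most $\kappa\tau^{O(1)}L$.

Finally, $|V_i|=O(1)$ and Cauchy–Schwarz give

$$
|\nabla_lF_i|^2=O\Big(\sum_k|\nabla_k\phi_i|^2|W_{kl}|^2+\sum_k|\nabla_k\nabla_l\phi_i|^2\Big).
$$

Sum over $i$ and $l$, using $|W_k|\le\tau$ and (S3). ∎

*Integration by parts.* Fix $\lambda\in\mathbb R^d$ and put $\mathcal D_i\phi=\sum_k(\nabla_k\phi)\Gamma^p_kV_{ik}^\top\lambda$. Conditioning the $k$th term on $s_{\setminus k}$ gives the exact identity

$$
\mathbb E[\mathcal D_i\phi]=\mathbb E\Big[\phi\;\lambda\cdot\sum_kV_{ik}(s_k-p_k)\Big]. \tag{S4}
$$

By (S1) and $\|V\|=O(1)$, the sum on the right is $u_i+o(1)$ in mean square.

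By (S1) and (S2), $\mathcal D_iY_i=A_i\lambda+o(1)$ and $\mathcal D_iu_i=B_i\lambda+o(1)$ in mean. For $F=A,B,\Theta$, the quantity $\mathcal D_iF_i$ is a diagonal block of $(\nabla F)\Gamma^pV^\top$ applied to $\lambda$. Lemma S2 therefore gives

$$
\langle|\mathcal D_iF_i|\rangle\to0,\qquad\langle|\nabla_iF_i|\rangle\to0. \tag{S5}
$$

Since $\mathcal D_i$ does not act on $s_i$, also $\mathcal D_iU_i=B_i\lambda+o(1)$ in mean.

Let $X_i=(Y_i,U_i,A_i,B_i,\Theta_i)$. Call a family of functions $\psi_i(X)$ *admissible* if they are uniformly bounded, uniformly Lipschitz, and zero when $(U,A,B,\Theta)$ leaves a fixed ball. Suppose first that their second derivatives are also uniformly bounded. Taylor's formula gives the chain rule for $\mathcal D_i\psi_i(X_i)$ with error $O(\kappa\sum_k|\nabla_kX_i|^2)$. By Lemma S2, the average error is at most $\kappa\tau^{O(1)}\to0$.

Apply (S4) to $\phi=\mathbf 1_{s_i=a}\psi_i(X_i)$. Dropping site indices, we obtain

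$$
\Big\langle\mathbf 1_{s_i=a}\big[A\lambda\cdot\partial_Y\psi+B\lambda\cdot\partial_U\psi-(\lambda\cdot U-a\cdot\Theta\lambda)\psi\big]\Big\rangle\to0. \tag{S6}
$$

*Finite displacements.* Let $\Phi_tX=(Y+tA\lambda,\,U+tB\lambda,\,A,B,\Theta)$ and

$$
\psi^t(X)=\psi(\Phi_tX)\exp\big(-t\lambda\cdot U+t\,a\cdot\Theta\lambda-\tfrac12t^2\lambda\cdot B\lambda\big).
$$

The functions $\psi^t$ satisfy the same assumptions as $\psi$, uniformly for $t\in[0,1]$. The bracket in (S6), evaluated on $\psi^t$, equals $\partial_t\psi^t$. Integration over $t$ gives $\langle\mathbf 1_{s_i=a}(\psi^1-\psi)\rangle\to0$. By mollification this holds for every admissible family.

By (S5), $X_i(s)-X_i(s^{i\to0})\to0$ in mean. We may therefore condition on $s_{\setminus i}$ and, using (S1), replace $\mathbf 1_{s_i=a}$ by $Q(a|Y)$. With $w=\exp(-\lambda\cdot U-\frac12\lambda\cdot B\lambda)$, this gives

$$
\big\langle Q(a|Y)\,e^{a\cdot\Theta\lambda}\,w\,\psi(\Phi_1X)\big\rangle-\big\langle Q(a|Y)\psi(X)\big\rangle\to0. \tag{S7}
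$$

*Comparing two colors.* Use (S7) for the color $a$ with test function $\psi\,Q(0|\cdot)$, and for the color $0$ with test function $\psi\,Q(a|\cdot)$. The second averages coincide. Subtracting gives $\langle w\,\psi(\Phi_1X)\,\Xi\rangle\to0$, where

$$
\Xi=e^{a\cdot\Theta\lambda}Q(a|Y)Q(0|Y+A\lambda)-Q(0|Y)Q(a|Y+A\lambda).
$$

Let $\chi\ge0$ be a compactly supported Lipschitz function of $(U,A,B,\Theta)$. The family $\psi=(\chi\Xi/w)\circ\Phi_{-1}$ is admissible, so $\langle\chi\Xi^2\rangle\to0$. By tightness, $\Xi\to0$ in probability. Now

$$
\Xi=Q(0|Y)\,Q(0|Y+A\lambda)\,\big[e^{a\cdot(g(Y)+\Theta\lambda)}-e^{a\cdot g(Y+A\lambda)}\big],
$$

and $g(Y)$, $A$ and $\Theta$ are tight. This proves (3) for each fixed $\lambda$. The expression in (3) has the tight Lipschitz constant $|A_i|+|\Theta_i|$ in $\lambda$, so a finite net gives the supremum. ∎

*Two special cases.* Suppose that $W$ is a probe and $W_iW_i^\top\succeq I/K$, and take $V=W$. For each $h_0$ there is $\gamma(h_0)>0$ such that $\Gamma_k\succeq\gamma(h_0)I$ when $|h_k|\le h_0$. Moreover $\langle\sum_{k:|h_k|>h_0}|W_{ik}|^2\rangle=O(1/h_0)$. Thus $A_i^{-1}$ is tight. So is $Y_i$, because $\|W\|=O(1)$. Then (3) gives the example stated after Proposition 1.

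Suppose instead that $g_i(y)=b_i+y$. For rows that were not deleted, $\nabla_iq_j=\Gamma_jW_{ji}+O(|W_{ji}|^2)$. The remainders contribute $O(\kappa L)$ to $\sum_i|\Theta_i|$, and restoring the deleted rows costs $O(L/\tau)$. Hence $\Theta_i=\sum_jW_{ji}^\top\Gamma_jV_{ij}^\top+o(1)$, and (3) becomes

$$
(W-W^\top)_i\,\Gamma V_i^\top\to0\quad\text{in probability}. \tag{S8}
$$

## C. Splitting the weights

*The sparse part.* Call a sequence of block matrices *spread* if it is the sum of one whose largest block tends to zero and one of nuclear norm $o(L)$.

For an integer $c$, let $S^c$ retain those blocks of $W$ that have norm above $1/c$ and whose block row and block column both have norm at most $c$. It has at most $c^4$ blocks in each row and column. The supports increase with $c$, and along a subsequence $|S^c|^2/L$ converges for every $c$. If $c_n\to\infty$ slowly enough, $S=S^{c_n}$ therefore satisfies

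$$
\lim_{c\to\infty}\limsup_{n\to\infty}|S-S^c|^2/L=0. \tag{S9}
$$

The rows and columns of norm above $c_n$ form a matrix of rank $O(L/c_n^2)$, and hence of nuclear norm $o(L)$. Thus $W-S$ is spread.

*Probing the spread part.* A spread matrix can have unbounded operator norm, so it need not be a probe. The next lemma shows that a probe nevertheless reaches all of it except a part of small nuclear norm.

**Lemma S3.** *Let $M$ be spread, with $M_{ii}=0$ and $|M|^2\le KL$, and suppose that $\langle|h_i|\rangle\le K$. For $\delta,\theta\in(0,1)$ there are a constant $\ell$, a probe $V$, nonrandom subspaces $E_i\subset\mathbb R^d$ and a decomposition $M=T+R$ such that, for large $n$:*

*(a) $\|R\|_*\le\delta L$, the range of $T_i$ lies in $E_i$, $|T_{ij}|\le|V_{ij}|$, and $|T|\le|M|$;*

*(b) with probability at least $1-\theta$, every unit vector of $E_i$ is within $\theta$ of $M_i\Gamma V_i^\top\lambda$ for some $|\lambda|\le\ell$.*

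*Proof.* We first show that for each $\zeta\in(0,1)$ there is a probe with $|V|\le|M|$ and

$$
\|M-V\|_*+\sum_i|(M-V)_i\Gamma V_i^\top|\le\big(O(\sqrt\zeta)+o(1)\big)L, \tag{S10}
$$

where the implied constant depends only on $C,d,K$.

*Step 1: removing large singular values.* Put $\zeta'=\zeta/(1+K)$. Consider the intervals $(\Lambda,\Lambda/\zeta']$ with $\Lambda=\zeta'^{-j}$ and $0\le j\le\lceil K/\zeta'\rceil$. In one of them, the squares of the singular values of $M$ sum to at most $\zeta'L$. Write $M=M'+R'$, where $R'$ contains the singular values above this $\Lambda$. Then

$$
\|M'\|\le\Lambda,\qquad\Lambda\|R'\|_*\le\zeta'L+\zeta'KL=\zeta L .
$$

*Step 2: removing large blocks.* We use an energy-increment argument, as in Ref. [16]. Fix $\kappa>0$ and start with $F=0$. Suppose that $\|F\|\le\Lambda$ and that $F$ has boundedly many nonzero blocks per row and column. Let $N$ be the restriction of $M'-F$ to the blocks where $F_{ij}\ne0$, or $i=j$, or $|M'_{ij}|>\kappa$. Since $\|M'\|\le\Lambda$, there are boundedly many of these per row and column.

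Stop if $|N|^2\le\kappa^3L$. Otherwise, replacing $F$ by $F+N$ lowers $|M'-F|^2$ by more than $\kappa^3L$. Clipping the singular values of $F+N$ at $\Lambda$ does not increase its distance to $M'$, since clipping is the projection onto a convex set containing $M'$.

The operator norm of $F+N$ is bounded independently of $L$. On the corresponding interval, approximate the clipping function uniformly by an odd polynomial bounded by $\Lambda$. Applying this polynomial to the singular values gives a new $F$. It has norm at most $\Lambda$, has boundedly many blocks per row and column, and lowers $|M'-F|^2$ by at least $\kappa^3L/2$. The process stops after at most $2K/\kappa^3$ steps, so the final sparsity bound is independent of $L$.

At the end, at most $\kappa L$ blocks of $M'-F$ exceed $\kappa$. Delete their block rows, and then the diagonal blocks, to obtain $V$. Then

$$
\|V\|\le4\Lambda,\qquad\max|V_{ij}|\le\kappa,\qquad|V|\le|M|,\qquad\|M'-F-V\|_*=O(\sqrt\kappa\,L).
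$$

Since $M$ is spread, $\operatorname{tr}F^\top M=o(L)$ for fixed $\kappa$. Let $\kappa\to0$ slowly enough that this remains true. Then $V$ is a probe, and

$$
|F|^2=\operatorname{tr}F^\top M-\operatorname{tr}F^\top R'-\operatorname{tr}F^\top N\le\zeta L+o(L).
$$

The decomposition $M-V=R'+F+(M'-F-V)$ now gives (S10).

*Step 3: the subspaces.* Obtain $V^\circ$ from $V$ by deleting the block columns of norm above $c$. Let $\pi_i$ project onto the span $E_i$ of the eigenvectors of $V_i^\circ V_i^{\circ\top}$ with eigenvalue above $\eta$, and set $T_i=\pi_iV_i^\circ$. Then $\|V-T\|_*=O(1/c+\sqrt\eta)L$. Choose $c$ and $\eta$, independently of $\zeta$, so that this is at most $\delta L/2$.

Put $\mu=\eta\theta^2/4$. Since $\langle\sum_{k:|h_k|>h_0}|V^\circ_{ik}|^2\rangle\le c^2K/h_0$, we can choose $h_0$ so that this sum is at most $\mu$ with probability at least $1-\theta/2$. On this event, with $\gamma=\gamma(h_0)$, every unit vector $v\in E_i$ satisfies

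$$
\Sigma:=V_i\Gamma V_i^\top+\gamma\mu I\succeq\gamma V_i^\circ V_i^{\circ\top}\succeq\gamma\eta\,vv^\top .
$$

Let $\lambda=\Sigma^{-1}v$. Then $|\lambda|\le\ell:=1/(\gamma\mu)$, and $\gamma\mu|\lambda|^2\le v\cdot\Sigma^{-1}v\le1/(\gamma\eta)$. Hence

$$
|V_i\Gamma V_i^\top\lambda-v|=\gamma\mu|\lambda|\le\sqrt{\mu/\eta}=\theta/2 .
$$

The constant $\ell$ does not depend on $\zeta$. For small enough $\zeta$, (S10) and Markov's inequality give (a) and (b). ∎

## D. Proofs of the structure theorems

*A noisy copy of the sequence.* Our latent variable is the output of a Gaussian channel, as in stochastic localization [17,18].

**Lemma S4.** *Let $Z$ be $s$ plus independent centered Gaussian noise of covariance $\Pi^{-1}$. Then*

$$
I(s;Z)\le\sqrt{L\operatorname{tr}\Pi},\qquad\sum_iI(s_i;Z\,|\,s_{\setminus i})\le\tfrac12\operatorname{tr}\Pi.
$$

*Proof.* Let $\Sigma$ be the covariance of $s$, so $\operatorname{tr}\Sigma\le L$. The Gaussian maximum-entropy bound and $\frac12\log(1+x^2)\le x$ give

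$$
I(s;Z)\le\tfrac12\log\det(I+\Pi^{1/2}\Sigma\Pi^{1/2})\le\|\Pi^{1/2}\Sigma^{1/2}\|_*\le\sqrt{L\operatorname{tr}\Pi}.
$$

Comparing the channel outputs at $s$ and at $s^{i\to0}$ gives $I(s_i;Z|s_{\setminus i})\le\frac12\mathbb E[s_i\cdot\Pi_{ii}s_i]\le\frac12\operatorname{tr}\Pi_{ii}$. ∎

*Linearizing the layer.*

**Lemma S5.** *Consider $K$-bounded layers with $\Delta\to0$. Let $S$ be as in Section C, or let $S=0$ if $W$ is spread. There are an $o(1)$-weak vector $Z$, matrices $T$ with $T_{ii}=0$, $|T|\le|W|$ and $\max|T_{ij}|\to0$, and matrix-valued maps $G_i$ with $\|G_i\|\le\sqrt d$, such that*

$$
\big\langle\big|h_i-g_i(y_i)-G_i(y_i)T_i(s-Z)\big|\big\rangle\to0,\qquad y_i=S_is+(W-S)_iZ. \tag{S11}
$$

*If $Q_i(0|y)$ does not depend on $y$, one can take $G_i=0$.*

*Proof.* Fix $\delta\in(0,1/2)$, $r=\delta^{-2}$ and $\theta\le\delta^5$. Apply Lemma S3 to $W-S=T+R$, with $\delta^3$ in place of $\delta$. For the resulting probe, $\langle|S_i\Gamma V_i^\top|\rangle\to0$. Indeed, this holds for each $S^c$ because $\max|V_{ij}|\to0$, and (S9) controls the rest. So part (b) holds for $A_i$, with $2\theta$ in place of $\theta$.

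Take an orthonormal basis $(v_\alpha)$ of $E_i$, choose a vector $\lambda$ for each $v_\alpha$ by (b), and extend linearly. Proposition 1 shows that for large $n$, with probability at least $1-3\theta$, there is a linear map $\mathcal L$ with

$$
g_i(Y_i+x)=g_i(Y_i)+\mathcal Lx+O(\theta r)\qquad\text{for all }x\in E_i,\ |x|\le2r. \tag{S12}
$$

Define $G_i(y)=\sum_\alpha[g_i(y+v_\alpha)-g_i(y)]v_\alpha^\top$. This map has norm at most $\sqrt d$ and is $2\sqrt d$-Lipschitz.

Take $Z$ as in Lemma S4, with $\Pi=\delta I+(R^\top R)^{1/2}$. It is $O(\sqrt\delta)$-weak. The vector $x_i=T_i(s-Z)$ lies in $E_i$, and

$$
\langle|x_i|^2\rangle\le K/\delta,\qquad\langle|Y_i-x_i-y_i|^2\rangle=\operatorname{tr}(R^\top R\,\Pi^{-1})/L\le\delta^3. \tag{S13}
$$

Consider the error $g_i(Y_i)-g_i(Y_i-x_i)-G_i(Y_i-x_i)x_i$. It is $O(\theta r^2)=O(\delta)$ when (S12) holds and $|x_i|\le r$. The complementary event has probability $O(\delta^3)$, and the error is always $O(|x_i|)$. By (S13) and Cauchy–Schwarz, its mean norm is $O(\delta)$. Replacing $Y_i-x_i$ by $y_i$ costs a further $O(\delta)$, again by (S13). Letting $\delta\to0$ slowly proves (S11).

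Suppose now that $Q_i(0|y)$ is constant. Then $\sum_ae^{a\cdot g_i(y)}$ is constant, and (S12) at $\pm x$ gives

$$
\sum_aQ_i(a|Y_i)\cosh(a\cdot\mathcal Lx)=1+O(\theta r).
$$

If $|h_i|\le\delta^{-3}$ and $\theta$ is small enough in terms of $\delta$, this forces $|\mathcal Lx|\le\delta$. The event $|h_i|>\delta^{-3}$ has probability $O(\delta^3)$, so the same estimates hold with $G_i=0$. ∎

*Proof of Theorem 1.* If the theorem fails for some $\delta$, take counterexamples with $\varepsilon=1/n$ and $k=n$. Choose $c_n\le n^{1/4}$, and let $N_i$ be the support of $S_i$. Set

$$
J_{ij}=G_i(y_i)T_{ij},\qquad b_i=g_i(y_i)-G_i(y_i)T_iZ.
$$

These depend only on $(Z,s_{N_i})$. Lemma S5 gives (4) for large $n$, a contradiction. ∎

*Proof of Theorem 2.* By the same argument, it suffices to prove the conclusion with $\delta=o(1)$ along a subsequence of any sequence with $\Delta\to0$ and $\iota(P)\to0$.

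*Step 1: removing the sparse part.* For fixed $c$, the support of $S^c$ is a union of boundedly many partial matchings $i\mapsto j(i)$. Deleting the blocks of one matching replaces $h_i(s)$ by $h_i(s^{j\to0})$ at the matched sites, where $j=j(i)$.

At these sites let $\epsilon_i(s)=|q_i(s)-\mathbb E[s_i|s_{\setminus\{i,j\}}]|$, and put $\epsilon_i=0$ elsewhere. Pinsker's inequality gives $\langle\epsilon_i\rangle\to0$. Moreover

$$
\mathbb E\big[\epsilon_i(s^{j\to0})\,P(s_j=0|s_{\setminus j})\big]=\mathbb E\big[\epsilon_i(s)\mathbf 1_{s_j=0}\big].
$$

The reciprocal of $P(s_j=0|s_{\setminus j})$ is bounded in probability, by (S1), the tightness of the logits and the injectivity of $j(\cdot)$. Hence $q_i(s^{j\to0})-q_i(s)\to0$ in probability.

By tightness, the change in the logits also tends to zero in probability. It is bounded by $c$, so it tends to zero in mean. The new layer therefore still has $\Delta\to0$, and we can delete the next matching. Letting $c\to\infty$ slowly, we obtain a layer with spread weights whose logits differ from the original ones by $o(1)$ in mean.

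Lemma S5 with $S=0$ now gives (4) with $\delta=o(1)$ and $N_i=\emptyset$. It also gives $\max|J_{ij}|\to0$, uniformly in $Z$.

*Step 2: affine layers are nearly symmetric.* Consider any sequence of $O(1)$-bounded layers with logits $b+Js$, $\max|J_{ij}|\to0$ and $\Delta\to0$. We claim that $\Omega=J-J^\top$ has nuclear norm $o(L)$.

Apply Lemma S3 to $\Omega$, with $\theta=\delta<1/2$. By (S8) and part (b), $E_i\ne\{0\}$ for at most $(\delta+o(1))L$ sites. So $T$ has rank $O(\delta L)$, and $\|\Omega\|_*=O(\sqrt\delta\,L)$. Since $\delta$ is arbitrary, the claim follows.

*Step 3: symmetrization.* On $P(\cdot\,|\,Z)$, the affine layer from Step 1 has an excess loss whose mean over $Z$ tends to zero. Its average logit norm has bounded mean over $Z$. It follows that $\|\Omega(Z)\|_*/L\to0$ in probability, since otherwise Markov's inequality would select a sequence of components contradicting Step 2. This ratio is bounded, so it also tends to zero in mean.

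Given $Z$, draw $Z'$ as in Lemma S4 with $\Pi=(\Omega^\top\Omega)^{1/2}+I/n$. By the chain rule, $(Z,Z')$ is $o(1)$-weak. Also $\mathbb E|\Omega(s-Z')|^2\le\mathbb E\|\Omega\|_*=o(L)$. We may thus replace $b+Js$ by $b+\frac12\Omega Z'+\frac12(J+J^\top)s$. ∎

*Proof of Theorem 4.* Take counterexamples with $\varepsilon=1/n$ and $k=n$.

*Step 1: the mask as a color.* Regard $\tilde s$ as a sequence with $C+1$ colors. Predict the mask with probability $\rho$, and the color $a$ with probability $(1-\rho)Q_i(a|Y_i)$. After rescaling $W$, this is an $O(1)$-bounded layer for $\tilde s$, with excess loss $(1-\rho)\Delta_\rho$. The probability it gives to the symbol $0$ is constant. Write $s$ for $\tilde s$ from now on. Lemma S5 gives

$$
\big\langle|h_i-g_i(S_is+(W-S)_iZ)|\big\rangle\to0 .
$$

*Step 2: bounding the local sets.* Fix $\eta\in(0,1)$. Let $\mathcal G_0$ contain each site independently with probability $\eta$, and put $\hat s_j=s_j\mathbf 1_{j\in\mathcal G_0}/\eta$. By (S9) we can fix $c$ so that, for large $n$,

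$$
\mathbb E|(S-S^c)(s-\hat s)|^2\le|S-S^c|^2/\eta\le\eta^2L.
$$

Let $N_i$ be the support of $S^c_i$. Replacing $S_is$ by $S_i^cs+(S-S^c)_i\hat s$ gives a predictor that uses only $s_{N_i\cup\mathcal G_0}$ and $Z$. Its loss bounds the corresponding conditional entropy, so

$$
\langle H(s_i|s_{N_i\cup\mathcal G_0},Z)\rangle\le\langle H(s_i|s_{\setminus i})\rangle+2\eta+o(1). \tag{S14}
$$

*Step 3: replacing $Z$ by tokens.* We use the pinning argument of Refs. [19,20]. Form $\mathcal G_{t+1}$ from $\mathcal G_t$ by adding $\{i\}\cup N_i$ for an independent uniform site $i$. Let $m=\lceil\eta L/(c^4+1)\rceil$, draw $t$ uniformly from $\{0,\dots,m-1\}$, and put $\mathcal G=\mathcal G_t$. Then $\mathbb E|\mathcal G|\le2\eta L$, and the chain rule gives

$$
\langle I(s_i;Z|s_{N_i\cup\mathcal G})\rangle\le\langle I(s_{\{i\}\cup N_i};Z|s_{\mathcal G})\rangle\le I(s;Z)/m\to0 .
$$

So (S14) holds with $\mathcal G$ in place of $\mathcal G_0$ and without $Z$. Removing $i$ from the conditioning when $i\in\mathcal G$ costs at most $2\eta\log(C+1)$.

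Thus the sum of $|\mathcal G|/L$ and $L^{-1}\sum_iI(s_i;s_{\setminus i}|s_{(N_i\cup\mathcal G)\setminus i})$ has expectation $O(\eta)$, and some realization of $\mathcal G$ attains this bound. The second term is $1-\rho$ times the left side of (5). For small $\eta$ and large $n$ this is a contradiction. ∎

## E. The two lower bounds

*Proof of Theorem 3.* Put $f(t,y)=\log(1+\beta t\cos y)$. In the order $(x,t)$, the next-token log-odds are zero for $x_i$, and for $t_\mu$ they are

$$
f(1,y_\mu)-f(-1,y_\mu)=2\beta\cos y_\mu+O(\beta^3).
$$

This proves part 1. The same expression gives the masked log-odds of $t_\mu$.

When $x_i$ is masked, a first layer computes $y'_\mu=y_\mu-\xi_{\mu i}x_i$ at the site of $t_\mu$. The log-odds of $x_i$ are

$$
\sum_\mu\xi_{\mu i}\,\sqrt m\,\big[f(t_\mu,y'_\mu+m^{-1/2})-f(t_\mu,y'_\mu-m^{-1/2})\big].
$$

This is a second layer applied to uniformly Lipschitz functions of $(t_\mu,y'_\mu)$, which proves part 2.

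*No single token is informative.* The mutual information of two bits is at most the absolute value of their log odds ratio. Given the other spins, this log odds ratio is zero for $(t_\mu,t_\nu)$ and $O(m^{-1/2})$ for $(t_\mu,x_i)$. For $(x_i,x_j)$ it is

$$
4\sum_\mu\xi_{\mu i}\xi_{\mu j}\,\partial_y^2f(t_\mu,y_\mu)+O(m^{-1/2}).
$$

Any two rows of $\xi$ agree in exactly half of their entries. Hence the joint law of $(t_\mu,y_\mu,t_\nu,y_\nu)$ is the same for all $\mu\ne\nu$. Since $\sum_\mu\xi_{\mu i}\xi_{\mu j}=0$, the displayed sum has second moment $O(1/m)$. Thus $\iota(P)\to0$.

*A large set on which the log-odds are nearly affine.* Suppose that $\Delta\to0$ along a subsequence. Theorem 2 gives a variable $Z$ with $I(s;Z)=o(L)$ and affine logits $\hat h^Z$. For small $\beta$, the set

$$
\mathcal A_z=\Big\{s:\ \frac1m\sum_\mu\min\big\{1,|\cos y_\mu-\hat h^z_\mu(s)/2\beta|\big\}\le\beta\Big\}
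$$

satisfies $\Pr(s\in\mathcal A_Z)\to1$. Choose $z$ with $P(\mathcal A_z|z)\ge1/2$ and $\mathrm{KL}(P(\cdot|z)\|P)=o(L)$. The data-processing inequality gives $P(\mathcal A_z)\ge e^{-o(m)}$. Since $P$ is at most $e^{\beta m}$ times the uniform law, there is a $t$ for which $\{x:(x,t)\in\mathcal A_z\}$ has density at least $e^{-\beta m-o(m)}$.

*No such set exists.* Split $x$ into two halves, and draw two independent uniform copies $a,a'$ and $b,b'$ of each half. By two applications of Cauchy–Schwarz, the four points $(a,b),(a,b'),(a',b),(a',b')$ all lie in the set with probability at least $e^{-4\beta m-o(m)}$.

Let $\square$ be the sum over these points with signs $+,-,-,+$. It annihilates affine functions, so on this event

$$
D:=\frac1m\sum_\mu\min\{1,|\square\cos y_\mu|\}\le4\beta .
$$

By the central limit theorem, $\mathbb ED$ tends to an absolute constant $c_0>0$. Hence $\Pr(D\ge c_0/2)\ge c_0/4$ for large $m$. Since $\xi$ is orthogonal, changing $j$ bits changes $D$ by at most $8\sqrt{j/m}$. The sets $\{D\le c_0/4\}$ and $\{D\ge c_0/2\}$ are therefore at Hamming distance at least $(c_0/32)^2m$.

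McDiarmid's inequality [21] states that a 1-Lipschitz function of $2m$ independent bits deviates from its mean by $u$ with probability at most $2e^{-u^2/m}$. Applied to the distance from $\{D\ge c_0/2\}$, it gives $\Pr(D\le c_0/4)\le e^{-c_1m}$ for large $m$, with $c_1>0$ absolute. This is a contradiction when $\beta<\min\{c_0/16,c_1/4\}$. ∎

*Proof of the Corollary.* Suppose that $\Delta_\rho\to0$ along a subsequence. Apply Theorem 4 with $\delta\to0$ so slowly that $k\max|J_{ij}|\to0$. Put

$$
\mathcal N_i=(N_i\cup\mathcal G)\setminus\{i\},\qquad m_i=\mathbb E[s_i|\tilde s_{\mathcal N_i}],\qquad Y=Js.
$$

Let $\sum'$ denote a sum over $j\notin\mathcal N_i$. Since $\|J\|=O(1)$ and $|\mathcal G|=o(L)$, we have $Y_i-\sum'J_{ij}s_j\to0$ in mean square.

*The local field is determined by $\tilde s_{\mathcal N_i}$.* Let $\tilde Y_i=\sum'J_{ij}\tilde s_j/(1-\rho)$, where $\tilde s_j\in\{0,\pm1\}$. Condition on $s$ and on the masks in $\mathcal N_i$. Then $\tilde Y_i-\sum'J_{ij}s_j$ is a sum of independent, centered, uniformly small terms. Its variance $v_i=\frac{\rho}{1-\rho}\sum'J_{ij}^2$ is bounded and nonrandom, so its characteristic function is $e^{-\omega^2v_i/2}+o(1)$.

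By (5) and Pinsker's inequality, $s_i-m_i$ is asymptotically orthogonal to every uniformly bounded function of $\tilde s_{\setminus i}$. Apply this to $\exp(\omega^2v_i/2+\mathrm i\omega\tilde Y_i+\mathrm i\omega'm_i)$. Averaging over the remaining masks and then over $s_i$ gives

$$
\big\langle(\tanh Y_i-m_i)\,e^{\mathrm i\omega Y_i+\mathrm i\omega'm_i}\big\rangle\to0\qquad\text{for all }\omega,\omega'.
$$

The pair $(Y_i,m_i)$ is tight. By uniqueness of the Fourier transform, every limit law is supported on $\{m=\tanh Y\}$. Hence $\tanh Y_i-m_i\to0$ in mean square.

*The local field still fluctuates.* Let $u_i=\sum'J_{ij}(s_j-\tanh Y_j)$, so that $\langle u_i^2\rangle=O(1)$. Conditioning each term on $s_{\setminus j}$ and the masks gives $\langle u_im_i\rangle=0$. Therefore $\langle u_i\tanh Y_i\rangle\to0$. The same conditioning gives

$$
\langle u_i\tanh Y_i\rangle=\frac1L\,\mathbb E\sum_{ij}\frac{J_{ij}^2}{\cosh^2Y_i\,\cosh^2Y_j}+o(1),
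$$

because the pairs with $j\in\mathcal N_i$ contribute $o(L)$ to $|J|^2$.

At most $O(L/h_0^2)$ sites have $|Y_i|>h_0$, and each row of $J$ has bounded norm. For a large fixed $h_0$, the pairs with $|Y_i|,|Y_j|\le h_0$ thus carry at least half of $|J|^2$. The right side is then bounded away from zero, a contradiction. ∎
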